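# A Characterization of Global Convergence for Arbitrary Norm Trust Region Methods with a Directional Derivative Test

Claude

*Autonomous unpublished manuscript*

**Key Words:** nonlinear equations, trust region methods, sufficient decrease, global convergence

**Abstract**

A trust region (TR) method for a continuously differentiable system $F(x)=0$ of $n\ge2$ equations in $n$ unknowns minimizes one norm of the linearized residual over a ball in another norm. El Hallabi and Tapia conjectured that global convergence is lost if the actual reduction is tested against the directional derivative of $\|F\|$, or against the quantity $\|F'(x)s\|$ of Duff, Nocedal and Reid. We ask for which norms and constants this is so.

The second test fails for all of them. For the first, let $q$ be the largest dimension of a subdifferential of the residual norm away from the origin. With the radius update of Dennis, Li and Tapia, the method is globally convergent in exactly two cases. One is $q=0$. The other is $q=1$ with exact steps, a strictly convex region, and an acceptance constant no larger than the radius reduction factor. For exact steps, a strictly convex region and a minimum initial radius, uniformly distributed reduction factors restore global convergence with probability one for every residual norm.

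## 1 Introduction

Let $F:R^n\to R^n$, $n\ge2$, be continuously differentiable. A TR method for $F(x)=0$ minimizes $f(x)=\|F(x)\|_a$ by means of the subproblem $SUB(x;\delta)$:
$$\min\ m_x(s)=\|F(x)+F'(x)s\|_a\qquad s.t.\quad \|s\|\le\delta .$$
The residual norm $\|\cdot\|_a$ and the TR norm $\|\cdot\|$ are arbitrary. Let $\phi_x(\delta)$ be $f(x)$ minus the optimal value. For a fixed $\tau\in(0,1]$, a step is *admissible* if
$$\|s\|\le\delta,\qquad f(x)-m_x(s)\ge\tau\phi_x(\delta).\tag{1}$$
It is *accepted* if
$$f(x+s)\le f(x)+\alpha\gamma(x,s).\tag{2}$$
Dennis, Li and Tapia (1995), §3.6, list three choices of $\gamma$,
$$\gamma_1=m_x(s)-f(x),\qquad\gamma_2=f'(x;s),\qquad\gamma_3=-\|F'(x)s\|_a ,$$
which satisfy $\gamma_3\le\gamma_2\le\gamma_1$. The first gives the usual ratio test, the second is an Armijo test, and the third is due to Duff, Nocedal and Reid (1987).

Fix $\alpha,\rho,c_1\in(0,1)$, $\rho_1>1$ and $\Delta_{\min}\ge0$. Given $x_k$ and $\Delta_k>0$, iteration $k$ is as follows.

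**STEP 1:** stop if $x_k$ is stationary, and otherwise set $\delta=\Delta_k$;

**STEP 2:** obtain an admissible step $s$ for $SUB(x_k;\delta)$;

**STEP 3:** if (2) fails, replace $\delta$ by $\rho\delta$ and return to STEP 2. Otherwise set $\delta_k=\delta$, $s_k=s$, $x_{k+1}=x_k+s_k$ and
$$\Delta_{k+1}=\begin{cases}\max(\Delta_{\min},\delta_k),&r_k\le c_1,\\ \max(\Delta_{\min},\rho_1\delta_k),&r_k>c_1,\end{cases}\qquad r_k=\frac{f(x_k)-f(x_{k+1})}{f(x_k)-m_{x_k}(s_k)}.$$

For $\Delta_{\min}=0$ this is the update of Dennis, Li and Tapia. We call the method *globally convergent* if, for every $F$ and every run, each iteration is finite and each accumulation point is stationary.

As reported by Dennis, Li and Tapia, El Hallabi and Tapia (1987) proved convergence for $\gamma_1$ and for a modification of $\gamma_2$, and conjectured that it fails for $\gamma_2$ and $\gamma_3$. We know of no resolution of this conjecture. Later theory for composite functions, such as Burke and Engle (2018), retains the predicted reduction.

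The closest negative results concern steps *computed* from directional derivatives. These are the steepest descent example of Wolfe (1975) and the TR examples of Apkarian, Noll and Ravanbod (2016) and Christof, De los Reyes and Meyer (2020). There the model does not see nearby kinks. Here it sees all of them, and the derivative enters only in the test.

The conjecture suggests a finer question: *for which pairs of norms, and which constants, are these tests safe?* Put
$$q=\max_{y\ne0}\ \dim\partial\|\cdot\|_a(y).$$
Thus $q=0$ for $l_p$ with $1<p<\infty$, $q=n-1$ for polyhedral norms, and $q=1$ for $\max(|y_1|,\|(y_2,\dots,y_n)\|_2)$. We prove the following.

1. The method with $\gamma_3$ is never globally convergent.
2. For $\Delta_{\min}=0$, the method with $\gamma_2$ is globally convergent if and only if either $q=0$, or else $q=1$, $\tau=1$, $\alpha\le\rho$ and the TR norm is strictly convex. For $q\ge2$ it also fails for every $\Delta_{\min}>0$.
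3. Suppose $\tau=1$, $\Delta_{\min}>0$ and the TR norm is strictly convex. If each reduction factor is drawn uniformly from $[\rho,1]$, then for every residual norm and every $F$, all accumulation points of the method with $\gamma_2$ are almost surely stationary.

Notation and two tools are collected in §2. The failures are constructed in §3, the convergence theorems are proved in §4, and §5 contains final remarks.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $g\cdot s$ for the inner product and $\|\cdot\|_*$ for the dual of the TR norm. A norm is *strictly convex* if its unit sphere contains no segment. For a compact convex set $G$, let $\sigma_G(z)=\max_{g\in G}g\cdot z$, and let $G(z)$ be the set of maximizers.

The positive results allow any $f=h\circ F$, with $h:R^l\to R$ convex, $F:R^n\to R^l$ continuously differentiable, and $m_x(s)=h(F(x)+F'(x)s)$. Such an $f$ is regular, with $\partial f(x)=\partial m_x(0)$ and $f'(x;s)=\max_{g\in\partial f(x)}g\cdot s$; see Clarke (1983), Chapter 2. A point is stationary if $0\in\partial f(x)$.

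Let $C=\partial h(y^*)$. As $t\downarrow0$,
$$\frac{h(y^*+tz)-h(y^*)}{t}\to\sigma_C(z),\qquad \sup_{\lambda\in\partial h(y^*+tz)}\operatorname{dist}(\lambda,C(z))\to0,\tag{3}$$
and the first limit is uniform for bounded $z$. See Rockafellar (1970), Theorems 10.8, 23.4 and 24.6.

### 2.2 The Models near a Nonstationary Point

Let $x^*$ be nonstationary, and put $G=\partial f(x^*)$ and $\mu=\min_{g\in G}\|g\|_*>0$. The function $\phi_x(\delta)$ is continuous in $x$, and concave and nondecreasing in $\delta$. Hence there is $c_*>0$ such that admissible steps at points $x$ near $x^*$ satisfy
$$-f'(x;s)\ge f(x)-m_x(s)\ge c_*\min(\delta,1).\tag{4}$$
As $x,y\to x^*$, continuity of $F'$ gives
$$f(y)=m_x(y-x)+o(\|y-x\|).\tag{5}$$
If also $s\to0$ and $p\in\partial m_x(s)$, then $\operatorname{dist}(p,G)\to0$, and (5) yields
$$f(y)\ge f(x+s)+p\cdot(y-x-s)-o(\|s\|+\|y-x\|).\tag{6}$$

A solution $s$ of $SUB(x;\delta)$ has a *multiplier* $p\in\partial m_x(s)$ with $p\cdot s=-\delta\|p\|_*$. For $x$ near $x^*$ and small $\delta$ we have $p\neq0$, so all solutions lie on the boundary. If the TR norm is strictly convex, the solution is therefore unique. It equals $\delta d(p)$, where $d(p)$ is the unit vector minimizing $p\cdot d$. The map $d(\cdot)$ is continuous away from $0$.

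**Lemma 2.1** *Let $x_i\to x^*$ and $R_i\downarrow0$. A subsequence of*
$$\psi_i(v)=[m_{x_i}(R_iv)-f(x_i)]/R_i$$
*converges uniformly on bounded sets to a convex function $\psi$ with $\psi(0)=0$ and all subgradients in $G$. Along it, minimizers of $\psi_i$ on a fixed ball cluster only at minimizers of $\psi$ on that ball, and vectors $g_i\in\partial f(x_i)$ cluster only in $\partial\psi(0)$.*

**Proof.** On bounded sets,
$$\psi_i(v)-\psi_i(v')\le\sigma_G(v-v')+o(1)\|v-v'\|.$$
The Arzelà–Ascoli theorem gives a limit with $\psi(v)-\psi(v')\le\sigma_G(v-v')$, so its subgradients lie in $G$. The other assertions follow by taking limits in the defining inequalities. □

### 2.3 Prescribing the Iterates

**Lemma 2.2** *Let $J$ be nonsingular, $J_k\to J$ and $y_k\to\bar y\ne0$. Let $s_k\ne0$ satisfy $\sum\|s_k\|<\infty$ and*
$$g\cdot s_k\le-\|s_k\|\ \text{ for large }k,\qquad y_{k+1}-y_k-Js_k=o(\|s_k\|),$$
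*for some fixed $g$. Put $x_k=-\sum_{i\ge k}s_i$. For every $\varepsilon>0$ there is a $C^1$ diffeomorphism $F$ of $R^n$ with $\sup\|F'-J\|\le\varepsilon$ such that $F(x_k)=y_k$ and $F'(x_k)=J_k$ for large $k$. The function $\|F\|_a$ has bounded level sets, and $0=\lim x_k$ is not stationary for it.*

**Proof.** For large $k$ and $k<l\le\infty$, with $x_\infty=0$ and $y_\infty=\bar y$, we have $\sum_{k\le i<l}\|s_i\|\le\|g\|_*\|x_l-x_k\|$. Hence
$$y_l-y_k-J(x_l-x_k)=o(\|x_l-x_k\|)\quad\text{as }k\to\infty.$$
By the theorem of Whitney (1934), values and continuous derivatives on a compact set extend to a $C^1$ map if their first-order remainders are uniformly $o$ of the distance. We obtain an interpolant $F_0$ with $F_0(0)=\bar y$ and $F_0'(0)=J$. Set
$$F(x)=\bar y+Jx+\chi(x/r)\,[F_0(x)-\bar y-Jx],$$
where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. Then $\sup\|F'-J\|\to0$ as $r\to0$. For small $r$ the map $F$ is a bi-Lipschitz diffeomorphism, and its zero is the only stationary point of $\|F\|_a$. □

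## 3 Case Studies of Failure

In this section $h=\|\cdot\|_a$. Fix an exposed point $e$ of the TR unit ball, and a vector $e^*$ with $\|e^*\|_*=1$ whose only maximizer on that ball is $e$. Exact solutions of the subproblem are admissible for every $\tau$.

### 3.1 Duff, Nocedal and Reid's Test

**Theorem 3.1** *Let $\gamma=\gamma_3$. For any two norms, any $\alpha$ and any $\Delta>0$, there are a nonsingular linear $F$ and a nonempty open set of nonstationary points $x$ at which every solution of $SUB(x;\delta)$, $0<\delta\le\Delta$, is rejected.*

**Proof.** Let $h$ be differentiable at $y^*\ne0$, with gradient $\lambda$. As $n\ge2$, there is $v$ with $\lambda\cdot v=1$ and $\|v\|_a>2/\alpha$. Let $J$ map $e$ to $v$ and $(e^*)^\perp$ onto $\lambda^\perp$. Then $J$ is nonsingular and $J^T\lambda=e^*$. Take $F(x)=Jx$.

Given $\varepsilon>0$, choose $T$ large and $x$ near $TJ^{-1}y^*$. By homogeneity of $h$, all subgradients of $m_x$ on the ball of radius $\Delta$ are within $\varepsilon$ of $e^*$. A solution then satisfies $e^*\cdot s\le-(1-2\varepsilon)\delta$. For small $\varepsilon$ this forces $s/\delta$ to be close to $-e$, and so
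$$\alpha\|Js\|_a>2\delta\ge f(x)-f(x+s).\qquad\square$$

### 3.2 A Quadratic System in the $l_1$ and $l_\infty$ Norms

From now on $\gamma=\gamma_2$. Our first example shows the mechanism. A step lands on an edge of the model, and curvature places the new iterate just beside that edge, on a steep face. All long steps are then rejected, and the first accepted step lands on the edge again.

Let $\eta=(1-\rho)/4$ and $L=6/(\alpha\eta)$. For $x=(\xi_1,\xi_2,\xi_3)$ put
$$u=\xi_1-\xi_3+\xi_1^2,\qquad v=\xi_2+\xi_1^2/L,\qquad F(x)=\Big(\tfrac{L+1}2v,\ \ u-v,\ \ L+\xi_1+\tfrac L2v\Big).$$
This is a diffeomorphism of $R^3$ with constant Jacobian determinant.

**Theorem 3.2** *Use the $l_1$ residual norm, the $l_\infty$ TR norm and exact steps. Suppose that every $\Delta_k$ lies in $\{1,\rho,\rho^2,\dots\}$. Let $\bar\delta$ be a power of $\rho$ with $\bar\delta\le\min(\Delta_0,\eta/4,(1-\alpha)/2)$. From every starting point in the open set*
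$$1-\eta<2\xi_1<1,\qquad\bar\delta<u<(1+\eta)\bar\delta,\qquad0<v<2\bar\delta/L,$$
*the iterates converge Q-quadratically to a nonstationary point.*

The hypothesis on the radii holds, for instance, if $\rho=1/2$, $\rho_1=2$, $\Delta_0=1$ and $\Delta_{\min}\in\{0,1\}$.

**Proof.** Put $\kappa=2\xi_1$ and $\omega(u,v)=Lv_++|v|/2+|u-v|$. Then $f\ge L+\xi_1+\omega(u,v)$, with equality where the third residual is nonnegative. For $s=(\zeta_1,\zeta_2,\zeta_3)$, the linearized values of $u$ and $v$ are
$$\hat u=u+(1+\kappa)\zeta_1-\zeta_3,\qquad\hat v=v+\zeta_2+\kappa\zeta_1/L.$$
In the same way $m_x(s)\ge L+\xi_1+\zeta_1+\omega(\hat u,\hat v)$. Equality holds at the steps found below, since they have $\zeta_1,\hat v\ge-1$.

Suppose that for some power $\delta\le\bar\delta$ of $\rho$,
$$1-2\eta<\kappa<1,\qquad\delta\le u\le(1+\eta)\delta,\qquad0<v<2\delta/L.\tag{7}$$
Then $f$ is smooth near $x$ and $\omega(u,v)\le4\delta$.

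First take a radius $R$ with $\delta/\rho\le R\le1$, and put $D=\kappa R-u\ge\eta R$. We have $\omega(\hat u,\hat v)\ge-\hat u/2$, with equality exactly when $\hat v=\hat u\le0$. Also
$$\zeta_1-\hat u/2=[-u+(1-\kappa)\zeta_1+\zeta_3]/2.$$
So the unique solution has $\zeta_1=\zeta_3=-R$ and $\hat u=\hat v=-D$. Its remaining component, $\zeta_2=u-v-(1-1/L)\kappa R$, is feasible. The actual reduction is at most $R+\omega(u,v)\le5R$, whereas
$$-\alpha f'(x;s)=\alpha[R+\omega(u,v)+(L+\tfrac12)D]\ge6R.$$
The step is rejected.

For the radius $\delta$, the unique solution has $\zeta_1=-\delta$ and $\hat u=\hat v=0$. Indeed, $\zeta_3=u-(1+\kappa)\delta$ and $\zeta_2=\kappa\delta/L-v$ are feasible. The new values of $(u,v)$ are $(\delta^2,\delta^2/L)$. Hence
$$f'(x;s)=-\delta-\omega(u,v),\qquad f(x+s)-f(x)\le f'(x;s)+2\delta^2,$$
and the step is accepted.

Thus $\delta_0=\bar\delta$ and $\delta_{k+1}=\delta_k^2$. Condition (7) persists, because $\kappa$ decreases in total by at most $4\bar\delta\le\eta$. The limit $x^*$ has $F(x^*)\neq0$, so it is not stationary. Finally $\|x_k-x^*\|_\infty=\sum_{i\ge k}\delta_i$, which gives $\|x_{k+1}-x^*\|_\infty\le\|x_k-x^*\|_\infty^2$. □

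### 3.3 Arbitrary Nonsmooth Residual Norms

Choose $y^*$ with $\|y^*\|_a=1$ such that $C=\partial h(y^*)$ has dimension $q$. Since $\lambda\cdot y^*=1$ on $C$, every affine image of $C$ in $R^n$ has the form $J^TC$.

For a compact convex set $G$ and $0\le t\le1$, consider the problem
$$P_t:\qquad\min\{\sigma_G(te+d)\mid\|d\|\le1\}.$$

**Definition 3.3** *The set $G$ is a trap if it contains a positive multiple of $e^*$ and*
$$\sigma_G(te+d)-\sigma_G(te)>\alpha\,g\cdot d\tag{8}$$
*for all $t\in[0,\rho]$, all solutions $d$ of $P_t$ and all $g\in G(e)$.*

For a trap, $-e$ is the only solution of $P_1$, because $e^*\cdot(e+d)>0$ for every other feasible $d$. At $t=1$ and $d=-e$ the inequality (8) is strictly reversed, since $g\cdot e=\sigma_G(e)>0$.

**Lemma 3.4** *If $q\ge2$, or if $q=1$ and $\alpha>\rho$, then $J^TC$ is a trap for some nonsingular $J$.*

**Proof.** By compactness, (8) persists under small perturbations of $J$. Moreover $J$ can be perturbed to a nonsingular matrix while one nonzero vector $J^T\lambda$ is kept fixed. So it suffices to find an affine image $G$ of $C$ that is a trap.

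Suppose that $G$ contains a positive multiple of $e^*$, that $G(e)=\{g\}$, and that $g/M\in G$ for some $M>0$. Put $\mu_G=\min_G\|\cdot\|_*$. We claim that $G$ is a trap if
$$(\alpha M-1)(1-\rho)\mu_G>(1-\alpha)\rho\,\sigma_G(e).\tag{9}$$
Let $-D$ be the optimal value of $P_t$. The points $te+d$ cover the ball of radius $1-t$ about $0$, so $D\ge(1-t)\mu_G$. At a solution, $g\cdot(te+d)\le-MD$. The left side of (8) therefore exceeds the right side by at least $(\alpha M-1)D-(1-\alpha)t\sigma_G(e)$, which is positive. This proves the claim.

If $q=1$ and $\alpha>\rho$, take $G=[e^*/M,e^*]$. Then (9) reads $\alpha-\rho>(1-\rho)/M$, which holds for large $M$.

If $q\ge2$, project $C$ onto a planar convex body. Choose affine coordinates $(\xi,\zeta)$ so that the origin is a boundary point with the unique supporting line $\zeta=0$, and $\zeta\ge0$ on the body. Taking for $\xi$ a generic linear functional close to $\zeta$, we may assume that $\xi$ has a unique maximizer $(\xi_1,\zeta_1)$, with $\xi_1,\zeta_1>0$.

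Choose $w\ne0$ with $w\cdot e=0$, and let $G$ be the image of the body under
$$(\xi,\zeta)\mapsto w+L\xi(e^*-w)+LK\zeta w,\qquad K,L>0.$$
Then $G$ lies in the half-plane $H=\{ae^*+bw\mid a+b\ge1\}$, so $\mu_G\ge\mu_0:=\min_H\|\cdot\|_*>0$. Also $G(e)$ is a single point $g$, and $\sigma_G(e)=L\xi_1$. Fix $K$ with
$$K\zeta_1\ge\xi_1,\qquad\alpha K\zeta_1(1-\rho)\mu_0>2\xi_1.$$

Since the supporting line is unique, the sets $G$ increase with $L$ to cover the relative interior of $H$. For large $L$ they contain the segment $[2e^*,2w]$. With $M=(1+LK\zeta_1)/2$, the point $g/M$ lies on this segment. For large $L$, (9) holds as well. □

**Theorem 3.5** *Let the TR norm and $\Delta_{\min}\ge0$ be arbitrary. Assume that $q\ge2$, or that $q=1$ and $\alpha>\rho$, or that $q=1$ and $\tau<1$. Then there is a $C^1$ diffeomorphism $F$, with bounded level sets of $f$, for which some run converges to a nonstationary point.*

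**Proof.** In the first two cases take $J$ from Lemma 3.4, put $G=J^TC$, and use exact steps. Consider the model
$$m(s)=h(Ty^*+\delta Je+Js)$$
with a radius $R\ge\delta$, and put $t=\delta/R$. By (3), as $R/T\to0$,
$$[m(Rd)-T]/R-\sigma_G(te+d)\to0$$
uniformly for $t\in[0,1]$ and $\|d\|\le1$. Also $\partial m(0)$ lies in shrinking neighborhoods of $G(e)$. By compactness there are $\varepsilon,\eta>0$ such that, for $R\le\varepsilon T$, the step satisfies
$$m(s)-m(0)-\alpha m'(0;s)\ \begin{cases}\ge\eta R,&R\ge\delta/\rho,\\ \le-\eta R,&R=\delta.\end{cases}\tag{10}$$
For $R=\delta\to0$ we also have $s/\delta\to-e$.

In the third case choose a unit vector $d\ne e$ with $e^*\cdot d>\tau$, and $w$ with $w\cdot e=1$ and $w\cdot d>2/\alpha$. Take a nonsingular $J$ with $G=J^TC=[e^*,e^*+w]$. Then $G(e)=\{e^*+w\}$, and the optimal reduction in $P_t$ is at most $1+t$.

- For $t=1$, the step $-e$ gives the reduction $2$ and strictly reverses (8).
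- For $t\le\rho$, the step $-d$ gives the reduction $e^*\cdot d+t$, which lies in $(\tau(1+t),2]$. It satisfies the inequality in (8), since $\alpha(e^*+w)\cdot d>2$.

So for small $R/T$ the steps $-\delta e$ and $-Rd$ are admissible and satisfy (10).

In all three cases fix $T$ with $\varepsilon T\ge\max(1,\Delta_{\min})$, and choose $\delta_0\le1/\rho_1$. Let $\delta_{k+1}$ be $\max(\Delta_{\min},\rho_1\delta_k)$ times a power of $\rho$ so high that $\delta_{k+1}\le\delta_k/(k+2)$. Put $y_k=Ty^*+\delta_kJe$, and let $s_k$ be the above step for $R=\delta=\delta_k$. Then
$$s_k=-\delta_ke+o(\delta_k),\qquad y_{k+1}-y_k-Js_k=o(\delta_k).$$

Lemma 2.2, with $J_k=J$, gives an $F$ for which $|f(x_k+s)-m_{x_k}(s)|\le\eta\|s\|/2$ for all $s$ and all large $k$. By (10), the step of radius $\delta_k$ is accepted and the larger trial radii are rejected. The predicted reduction is $(\sigma_G(e)+o(1))\delta_k$, so $r_k\to1$. Thus STEP 3 generates exactly the prescribed radii, and a tail of $\{x_k\}$ is a run. □

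### 3.4 Trust Regions with a Flat Side

**Theorem 3.6** *The conclusion of Theorem 3.5 also holds if $q=1$, $\Delta_{\min}=0$ and the TR norm is not strictly convex.*

**Proof.** We construct a cycle of two exact steps. There is $g$ with $\|g\|_*=1$ whose set $\Phi$ of maximizers on the unit ball is not a single point. A generic $w$ has a unique maximizer $d_+$ and a unique minimizer $d_-$ on $\Phi$.

Fix $\theta$ with $\alpha<\theta<\min(1,\alpha/\rho)$, and then $A>0$ so large that
$$1+\rho\theta A<\alpha(1+A)<1+\theta A.\tag{11}$$
After scaling $w$ and adding a multiple of $g$, we may assume $w\cdot d_+=A$ and $\rho_1w\cdot d_-=-(1-\theta)A$. Put $z'=\rho_1d_-$ and $z=d_++z'$, so that $w\cdot z=\theta A$.

For $\varepsilon$ near $0$ choose nonsingular matrices $J_\varepsilon$, continuous in $\varepsilon$, with $J_\varepsilon^TC=[g+\varepsilon w,g+w]$. The support function of this segment is
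$$\sigma_\varepsilon(v)=g\cdot v+\max(\varepsilon\,w\cdot v,\ w\cdot v).$$
Let $\varepsilon>0$ be small. We need two facts.

- The minimizers $d$ of $(g+\varepsilon w)\cdot d$ on the unit ball satisfy $w\cdot d\le-A$, and they tend to $-d_+$ as $\varepsilon\downarrow0$. Since $w\cdot(tz+d)<0$, they are exactly the minimizers of $\sigma_\varepsilon(tz+d)$, for every $t\in[0,1]$.
- On $\|s\|\le\rho_1$ we have $\sigma_{-\varepsilon}(z'+s)\ge0$. Equality forces $g\cdot(z'+s)=w\cdot(z'+s)=0$, and hence $s=-z'$.

Choose radii with $\delta_{2i+1}=\rho_1\delta_{2i}$. Let $\delta_{2i+2}$ be $\rho_1\delta_{2i+1}$ times a power of $\rho$ so high that $\delta_{2i+2}/\delta_{2i}\to0$. Prescribe the residuals and Jacobians
$$(y^*+\delta_{2i}J_{\varepsilon_i}z,\ J_{\varepsilon_i})\ \text{ at iteration }2i,\qquad(y^*+\delta_{2i}J_{-\varepsilon_i}z',\ J_{-\varepsilon_i})\ \text{ at iteration }2i+1.$$
All the trial radii tend to zero. If $\varepsilon_i\downarrow0$ slowly enough, then (3) and the two facts give the following estimates, uniformly over the trial radii.

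At iteration $2i$, the step of radius $R=\delta_{2i}/t$ is $-Rd_++o(R)$. Its predicted reduction is $(1+t\theta A)R+o(R)$, and its directional derivative is $-(1+A)R+o(R)$.

At iteration $2i+1$, the step of radius $R=\delta_{2i+1}$ is $-Rd_-+o(R)$. Its predicted reduction is $R+o(R)$, and its directional derivative is $-R+o(R)$.

Since $z-d_+=z'$ and $z'-\rho_1d_-=0$, Lemma 2.2 applies with $J=J_0$. By (5) and (11), for large $k$ the first accepted radius is the prescribed one, and $r_k\to1$. Again a tail of the sequence is a run. □

## 4 Convergence Analysis

Except in Theorem 4.5, $f=h\circ F$ is any composite function as in §2.1. An iteration is *reduced* if it contains a rejection.

**Lemma 4.1** *Every iteration is finite. If $x^*$ is a nonstationary accumulation point, then $x_k\to x^*$, $\sum\delta_k<\infty$, and infinitely many iterations are reduced.*

**Proof.** At a fixed nonstationary $x$ we have $f(x+s)-f(x)=f'(x;s)+o(\|s\|)$. With (4), this gives (2) for small $\delta$.

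Let (4) hold within distance $r\le1$ of $x^*$. Since $f(x_k)\downarrow f(x^*)$, there is $j$ with $\|x_j-x^*\|<r/2$ and $f(x_j)-f(x^*)<\alpha c_*r/2$. Induction using (2) and (4) shows that all later iterates stay in that ball and that $\sum_{k\ge j}\delta_k\le r/2$. Hence $x_k\to x^*$. As $\delta_k\to0$ and $\Delta_{k+1}\ge\delta_k$, there are infinitely many rejections. □

The second part of the next result shows that failure with exact steps and $\alpha\le\rho$ requires nonlinearity. Its proof adapts the monotonicity of slopes along proximal steps; see Güler (1991).

**Theorem 4.2** *If $x^*$ is an accumulation point and $\partial f(x^*)$ is a single point, then $x^*$ is stationary. If $F$ is affine, $\tau=1$ and $\alpha\le\rho$, then every accumulation point is stationary.*

**Proof.** Suppose $x^*$ is a nonstationary accumulation point. In the first case, $f(x+s)-f(x)=f'(x;s)+o(\|s\|)$ as $x\to x^*$ and $s\to0$. By (4), the radius $\delta_k/\rho$ cannot be rejected for large $k$. This contradicts Lemma 4.1.

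In the second case the model is exact. Let $a_k=\max_{\|d\|\le1}-f'(x_k;d)$, which is the right derivative of $\phi_{x_k}$ at $0$. For $t>0$ the triangle inequality gives
$$\phi_{x_k}(\delta_k+t)\ge\phi_{x_k}(\delta_k)+\phi_{x_{k+1}}(t).$$
By concavity, $a_{k+1}\le\phi_{x_k}(\delta_k)/\delta_k\le a_k$. At a late reduced iteration, with $R=\delta_k/\rho$,
$$\phi_{x_k}(\delta_k)+c_*(R-\delta_k)\le\phi_{x_k}(R)<\alpha a_kR\le a_k\delta_k .$$
Thus $a_{k+1}\le a_k-c_*(1/\rho-1)$ infinitely often, which is impossible. □

Now let $x^*$ be nonstationary, let $G=\partial f(x^*)$ be a segment with direction $w\ne0$, and let the TR norm be strictly convex. Put $\nu(p)=w\cdot d(p)$. Since $(p-p')\cdot(d(p)-d(p'))\le0$, the function $\nu$ is nonincreasing along $G$ in the direction $w$.

**Lemma 4.3** *In this situation let $\alpha\le\rho$. There is $c>0$ with the following property for $x$ near $x^*$, small $R$ and $g\in\partial f(x)$. Let $\tilde s$ and $s$ solve $SUB(x;R)$ and $SUB(x;\rho R)$, and suppose that $\tilde s$ is rejected. Then $\nu(g)$, $w\cdot\tilde s/R$ and $w\cdot s/R$ have the same sign and absolute values at least $c$, and*
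$$m_x(s)-f(x)\ge g\cdot s+cR.\tag{12}$$

**Proof.** By Lemma 2.1 and (5), it suffices to prove the corresponding strict inequalities for a limit function $\psi$. So let $g\in\partial\psi(0)$, let $\tilde s$ and $s$ minimize $\psi$ on the balls of radii $1$ and $\rho$, and assume $\psi(\tilde s)\ge\alpha g\cdot\tilde s$. Since $0\notin G$, we have $\psi(\tilde s)<\psi(s)<0$.

All subgradients of $\psi$ lie in $G$. Hence $\psi(v)=g\cdot v+E(w\cdot v)$, where $E\ge0$ is convex and $E(0)=0$. Now $g\cdot\tilde s<0$, and so
$$E(w\cdot\tilde s)\ge(\alpha-1)g\cdot\tilde s>0.$$
After changing the sign of $w$ if necessary, we may assume $w\cdot\tilde s>0$.

The multipliers are $\tilde p=g+\tilde tw$ and $p=g+tw$, with $\tilde t\in\partial E(w\cdot\tilde s)$ and $t\in\partial E(w\cdot s)$. Here $\tilde t>0$, so $\nu(g)\ge\nu(\tilde p)=w\cdot\tilde s>0$.

If $t>\tilde t$, monotonicity of $\partial E$ and of $\nu$ would give
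$$\nu(\tilde p)\le w\cdot s=\rho\nu(p)\le\rho\nu(\tilde p),$$
which is false. So $t\le\tilde t$ and $\nu(p)\ge\nu(\tilde p)>0$. Consequently $w\cdot s>0$ and $t\ge0$. From $p\cdot d(p)\le p\cdot\tilde s$ we obtain
$$g\cdot d(p)\le g\cdot\tilde s+t[\nu(\tilde p)-\nu(p)]\le g\cdot\tilde s.$$
Therefore $g\cdot s\le\rho\,g\cdot\tilde s\le\alpha\,g\cdot\tilde s\le\psi(\tilde s)<\psi(s)$. □

**Theorem 4.4** *Let $\tau=1$ and $\alpha\le\rho$, and let the TR norm be strictly convex. Then every accumulation point $x^*$ with $\dim\partial f(x^*)\le1$ is stationary.*

**Proof.** Suppose not. By Theorem 4.2 we are in the situation of Lemma 4.3. Put $t(p)=(w\cdot p)/(w\cdot w)$, choose $g_k\in\partial f(x_k)$, and let $p_k$ be a multiplier of $s_k$. We show that $t(g_k)$ moves by a fixed amount, in a fixed direction, from each late reduced iteration to the next.

We use a comparison principle. Let $p\in\partial m_x(s)$ and $p'\in\partial m_{x'}(s')$, where $x,x'\to x^*$ and $s,s'\to0$, and put $v=x'+s'-x-s$. For any fixed $c'>0$,
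$$w\cdot v\ge c'(\|v\|+\|s\|+\|s'\|)>0\quad\Longrightarrow\quad t(p)\le t(p')+o(1).\tag{13}$$
Indeed, adding two instances of (6) gives $(p'-p)\cdot v\ge-o(\|v\|+\|s\|+\|s'\|)$, while $p'-p=[t(p')-t(p)]w+o(1)$.

Let $k<l$ be consecutive reduced iterations. All $o(1)$ terms below are uniform as $k\to\infty$. By symmetry assume $\nu(g_l)>0$.

Let $R$ be the smallest radius rejected at iteration $l$ that is at least $\delta_{l-1}$. It exists because $\Delta_l\ge\delta_{l-1}$, and
$$\delta_k\le\dots\le\delta_{l-1}\le R\le\max(\delta_{l-1},\delta_l)/\rho\to0.$$
Let $\tilde s$ be the rejected step and $\tilde p$ its multiplier. Lemma 4.3 gives $\nu(\tilde p)\ge c$.

We claim that
$$w\cdot s_j\ge c\,\delta_j/2,\qquad k\le j<l.\tag{14}$$
Argue by backward induction on $j$. Put $v=s_{j+1}+\dots+s_{l-1}+\tilde s$ and $\Lambda=\delta_{j+1}+\dots+\delta_{l-1}+R$. The induction hypothesis gives $w\cdot v\ge c\Lambda/2$, and $\|v\|+\delta_j+R\le3\Lambda$. By (13), $t(p_j)\le t(\tilde p)+o(1)$. Monotonicity and uniform continuity of $\nu$ yield $\nu(p_j)\ge c-o(1)\ge c/2$. Each $p_j$ is compared directly with $\tilde p$, so the errors do not accumulate. This proves (14).

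In particular $w\cdot s_k>0$. Lemma 4.3, applied at the radius $\delta_k/\rho$, gives $\nu(g_k)>0$. By (12) and Lipschitz continuity there is $\theta\in(0,1)$, independent of $k$, with
$$m_{x_k}(\theta s_k)-f(x_k)\ge\theta g_k\cdot s_k+c\delta_k/2.$$
Any $g'\in\partial m_{x_k}(\theta s_k)$ therefore satisfies $(g'-g_k)\cdot s_k\ge c\delta_k/2$. Hence
$$t(g')\ge t(g_k)+c/(2\|w\|_*)-o(1).$$
By (14), we may apply (13) to $g'$ and $g_l$, with $v=(1-\theta)s_k+s_{k+1}+\dots+s_{l-1}$. For large $k$ we conclude that
$$t(g_l)\ge t(g_k)+c/(4\|w\|_*).$$

Thus $\nu(g_k)$ has one sign at all late reduced iterations, and $t(g_k)$ is unbounded. This contradicts $\operatorname{dist}(g_k,G)\to0$. □

We can now state the characterization.

**Theorem 4.5** *Let $n\ge2$, $f=\|F\|_a$ and $\Delta_{\min}=0$. The method with $\gamma_2$ is globally convergent if and only if one of the following holds:*

1. *$q=0$;*
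2. *$q=1$, $\tau=1$, $\alpha\le\rho$, and the TR norm is strictly convex.*

**Proof.** At a nonstationary point $F(x^*)\ne0$, so $\dim\partial f(x^*)\le q$. Sufficiency follows from Lemma 4.1 and Theorems 4.2 and 4.4. Necessity follows from Theorems 3.5 and 3.6. □

In the runs of Theorem 3.5, the actual reduction of each accepted step nearly equals $-f'(x_k;s_k)$. The next lemma shows that steps of this kind must recur with bounded gaps. Fix $\beta\in(\alpha,1)$, and call an accepted step *deep* if
$$f(x_{k+1})-f(x_k)\ge\beta f'(x_k;s_k).$$
This is the second inequality in the line search rule of Goldstein (1965).

**Lemma 4.6** *Let the steps be exact and the TR norm strictly convex. Suppose that $\delta_k\to0$ and that $x_k$ converges to a nonstationary point. Then, however the radii were chosen, the number of consecutive deep steps is bounded.*

**Proof.** Otherwise there are $k_N\to\infty$ such that the steps $k_N+1,\dots,k_N+N$ are deep. At index $k=k_N+i$, consider the direction $s_k/\delta_k$, a multiplier of $s_k$, an element of $\partial f(x_k)$, and the mean slope $[f(x_k)-f(x_{k+1})]/\delta_k$.

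By a diagonal argument we may assume that, for each $i\ge1$, these converge as $N\to\infty$. Call the limits $d_i$, $p_i$, $g_i$ and $a_i$. Then $p_i,g_i\in G$. From (4), (6) and deepness, with $c=(1-\beta)c_*$,
$$\mu\le\|p_i\|_*=-p_i\cdot d_i\le a_i,\qquad g_i\cdot d_i\le-a_i-c.\tag{15}$$
We may also assume that every ratio $\delta_{k_N+j}/\delta_{k_N+i}$ converges in $[0,\infty]$. Write $j\ll i$ if its limit is $0$.

Suppose that $i<j$, and that $l\ll i$ whenever $i<l<j$. Then $x_{k_N+j}-x_{k_N+i+1}=o(\delta_{k_N+i})$. Applying (6) to the subgradient at $x_{k_N+j}$, with $y=x_{k_N+i}$, gives
$$g_j\cdot d_i\ge-a_i.\tag{16}$$
If in addition $j\ll i$ fails, then $\delta_{k_N+i}=O(\delta_{k_N+j})$. Applying (6) to the multiplier of step $k_N+i$, with $y=x_{k_N+j+1}$, then gives
$$a_j\le-p_i\cdot d_j\le\|p_i\|_*\le a_i.\tag{17}$$

Call $i$ a peak if $j\ll i$ for all $j>i$. For peaks $i<j$, (15) and (16) give $(g_j-g_i)\cdot d_i\ge c$. Since $G$ is compact, there are only finitely many peaks.

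Start beyond the last peak, and pass repeatedly from $i$ to the first $j>i$ for which $j\ll i$ fails. Both (16) and (17) hold along this infinite chain. The $a_i$ are nonincreasing along it, so $a_i-a_j\to0$ and $p_i\cdot d_j+\|p_i\|_*\to0$. Strict convexity and compactness of $G$ imply $d_j-d_i\to0$. But (15) and (16) give
$$c\le g_j\cdot(d_i-d_j)+a_i-a_j\to0,$$
a contradiction. □

**Theorem 4.7** *Let $f=h\circ F$, $\alpha\in(0,1)$, $\tau=1$ and $\Delta_{\min}>0$, and let the TR norm be strictly convex. After each rejection, multiply the radius by a number drawn uniformly from $[\rho,1]$, independently of the past. Then, with probability one, every iteration is finite and every accumulation point is stationary.*

Ties in a subproblem may be broken by any measurable rule depending on the past.

**Proof.** An infinite product of the factors is almost surely zero. Hence the proof of Lemma 4.1 remains valid.

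Near a nonstationary point and for small $r$, let $s$ be the unique solution of $SUB(x;r)$, and put
$$Q(x,r)=\frac{f(x+s)-f(x)}{f'(x;s)}.$$
The step is accepted if $Q\ge\alpha$, and it is deep if also $Q\le\beta$.

Each nonstationary point $x^*$ has an open neighborhood $U$ and numbers $\eta>0$ and $\bar r\in(0,\Delta_{\min}]$ such that
$$|Q(x,r)-Q(x,r')|<\frac{\beta-\alpha}{4}\quad\text{if }x\in U,\ \ r,r'\le\bar r,\ \ |\log(r/r')|\le\eta.\tag{18}$$
To see this, let $x_i\to x^*$, $r_i\to0$ and $r_i'/r_i\to1$. Along a subsequence as in Lemma 2.1, both steps, divided by $r_i$, tend to the unique minimizer of $\psi$ on the unit ball. Lipschitz continuity and (4) then show that the two values of $Q$ differ by $o(1)$.

Countably many such sets $U$ cover the nonstationary points, so it suffices to treat one of them. Call iteration $k\ge1$ *bad* if $x_k\in U$, $\delta_k<\rho\bar r$, and $s_k$ is not deep. A bad iteration ends immediately after the rejection of some radius $R<\bar r$.

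Suppose that such an $R$ has just been rejected at $x\in U$, so that $Q(x,R)<\alpha$. The next trial can make the iteration bad only if $Q(x,r)>\beta$ for some $r\in[\rho R,R]$. In that case (18) provides $r'\in(r,R)$ with
$$\Big|Q(x,r')-\frac{\alpha+\beta}{2}\Big|<\frac{\beta-\alpha}{4}.$$
By (18) again, $r'\exp(\eta)<R$, and $\alpha<Q<\beta$ on $[r',r'\exp(\eta)]$. The next radius falls in this interval with probability at least $\rho\eta$.

So at every trial, the conditional probability of ending with an iteration that is not bad is at least $\rho\eta$ times that of ending with a bad one. Summing over the trials, we obtain
$$P(\text{iteration }k\text{ is bad}\mid\text{earlier iterations})\le\frac1{1+\rho\eta}.$$
Hence, almost surely, an infinite run contains arbitrarily long strings of iterations that are not bad, beyond every index.

If such a run had a nonstationary accumulation point in $U$, Lemma 4.1 would give $x_k\in U$ and $\delta_k<\rho\bar r$ for large $k$. The late strings would then consist of deep steps, contrary to Lemma 4.6. □

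## 5 Conclusions

For the algorithm of §1, the conjecture of El Hallabi and Tapia holds for $\gamma_3$ without exception. For $\gamma_2$ it holds for every polyhedral residual norm when $n\ge3$, whatever the TR norm and the constants. It is false for smooth residual norms, and also for norms with $q=1$ under the conditions of Theorem 4.5. Thus the number of equations matters. With $l_1$ residuals, a Euclidean region, exact steps and $\alpha\le\rho$, the method is globally convergent for two equations and is not for three.

With exact steps, a strictly convex region and a minimum radius, failure depends on the trial radii repeatedly missing the deep steps. Uniformly distributed reduction factors prevent this almost surely.

Two questions about regions that are not strictly convex remain open. The first is whether randomization works for them. The second is the deterministic case $q=1$, $\tau=1$, $\alpha\le\rho$ with $\Delta_{\min}>0$.
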